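\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\Budget}[1]{\lVert #1\rVert_\infty}

\title{Threshold Contracts from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client who pays someone else to train a classifier can measure its accuracy,
but cannot see how much effort went into it.
Saig, Talgam-Cohen and Rosenfeld showed that, under a monotone likelihood ratio
and a concavity condition, the smallest budget that induces full effort is
attained by a \emph{threshold contract}, and that their single binding action
algorithm finds this contract.
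We prove the whole theorem from one identity and one application of the
definition of concavity. The proof uses no linear program, duality, relaxation,
or property of total variation distance.
The identity also shows that the optimal contract is unique except on outcomes
where two likelihoods tie, and that the algorithm's output does not depend on
the order in which it examines actions.
\end{abstract}

\section{Introduction}

Consider a bank that orders a fraud detector from a vendor. Labeled transactions
are expensive, and the bank has no way of checking how many of them the vendor
buys. It can, however, run the detector on a validation set and let the fee
depend on the score. Which fee schedule makes full effort worthwhile for the
vendor, while keeping the largest possible fee as low as it can be?

Saig, Talgam-Cohen and Rosenfeld \cite{STR} formalized this question as
\emph{min-budget contract design}. Their main theorem \cite[Thm.~4]{STR} says
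that, under a condition they call Concave-MLRP, the answer is a fixed prize for
reaching a cutoff score, and that a fast algorithm computes it. The proof goes
through linear programming. It derives the dual program, solves the two-action
case by matching primal and dual solutions, rewrites the resulting total
variation distance in terms of survival probabilities, and transfers the
solution to many actions by a relaxation.

In this paper we give a direct proof. The idea is to compute exactly what the
agent gains by deviating. Take the all-or-nothing contract that pays on the
outcomes favoring the target over one alternative, with a prize that leaves him
indifferent between the two. Under any other contract within the same budget,
his gain from switching to that alternative \emph{equals a weighted distance
between the two contracts}. A contract that deters the switch must therefore be
at distance zero. This one observation gives the optimal budget, the form of
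every optimal contract, and the output of the algorithm. Concavity is then used
once, to check that the threshold contract deters the remaining deviations.
The complete argument is in Appendices~\ref{app:lemma} and~\ref{app:theorem}.

\subsection{Related work}

Both of our ingredients have classical origins. Comparing a likelihood-ratio
rule with a competitor, by summing products whose factors agree in sign, is the
standard proof of the Neyman--Pearson lemma and of its uniqueness clause
\cite{NP}, \cite[Thm.~3.2.1]{LR}. The use of concavity to pass from one local
incentive constraint to all the others appears in Grossman and Hart \cite{GH}
and Rogerson \cite{Rog}. Our concavity step is the secant-slope comparison of
\cite{STR}, expressed in terms of the agent's utility. We borrow these ideas,
but invoke none of these results.

Contracts with bounded payments were studied in \cite{Innes,JKS}. Recent
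threshold results concern different design problems: cost-robust contracts,
treated through the Karlin--Rubin theorem \cite[Prop.~2]{SET}, and multitask
contracts \cite{STT}. For two Gaussian actions, Cetemen et al.\
\cite[Lem.~1]{CKLT} compare an arbitrary contract with a threshold contract of
equal expected pay, and identify the case of equality.

We know of no later proof of the Concave-MLRP theorem itself. The nearest
shortcut is in Velasevic, Saig and Mazumdar \cite[Appx.~B.2]{VSM}, who bound the
budget in a sequential model through the total variation identity. Such a bound
can replace the duality step of \cite{STR}. The proof obtained in this way still
converts between total variation and survival probabilities, and still treats
the form of the algorithm's output separately. It also leaves open what other
optimal contracts look like. Our identity is as short as that bound, and covers
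these steps as well.

\section{Problem Setup}

\subsection{Actions, outcomes and contracts}

We use the model of \cite{STR}. An agent privately chooses an action
$i\in\{1,\dots,N\}$, where $N\ge2$. The action costs him $c_i$, and produces an
outcome $j\in\{0,\dots,m\}$ with probability $f_i(j)$. In delegated
classification, actions are training-set sizes, and $j$ counts correct
predictions on $m$ validation examples. A \emph{contract} is a function
$t:\{0,\dots,m\}\to\mathbb{R}_{\ge0}$. Its \emph{budget} is
$\Budget{t}=\max_j t(j)$, and the agent's utility from action $i$ is
\[
u_i(t)=\sum\nolimits_j f_i(j)\,t(j)-c_i .
\]
A \emph{threshold contract} has the form $t(j)=B\,\Ind{j\ge j_0}$.

\subsection{The design objective}

\paragraph{Min-budget contracts.}
The principal's target is the costliest action $N$, and the agent resolves
indifference in its favor. Thus $t$ \emph{implements} $N$ if $u_N(t)\ge u_i(t)$
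for all $i$. A contract is \emph{min-budget} if it implements $N$ and no
contract of smaller budget does.

\paragraph{Standing assumptions.}
We take $c_1\le\dots\le c_{N-1}<c_N$, and $f_i\ne f_N$ for all $i<N$. Both hold
in \cite{STR}, where cost increases with sample size and the target is
implementable. (If $f_i=f_N$, the agent prefers $i$ to $N$ under every
contract.)

\section{Min-Budget Contract Design}

We first compare the target with a single alternative, and then add the
assumptions that lead to thresholds. Table~\ref{tab:steps} sets our proof beside
the original one.

\begin{table}[t]
\centering
\caption{The steps of the threshold theorem, and how each is established.}
\label{tab:steps}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Step & In \cite{STR} & Here\\
\midrule
No smaller budget suffices & Dual program and a dual solution & Eq.~\eqref{eq:identity}\\
Formula for the budget & Two total variation identities & By definition\\
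No deviation is profitable & Monotonicity of secant slopes & Eq.~\eqref{eq:chord}\\
Output of the algorithm & One relaxed program per action & Eq.~\eqref{eq:identity}\\
Form of all optimal contracts & Not addressed & Eq.~\eqref{eq:identity}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{All-or-nothing contracts: Deviation gain as a distance}

\paragraph{Candidate contracts.}
For each $i<N$, write $d_i=f_N-f_i$, and following \cite{STR} define the
\emph{candidate}
\begin{equation}\label{eq:candidate}
t_i(j)=B_i\,\Ind{d_i(j)\ge0},
\qquad\text{where}\qquad
B_i=\frac{c_N-c_i}{\sum_{j:\,d_i(j)\ge0}d_i(j)} .
\end{equation}
The vector $d_i$ is nonzero and sums to zero. It therefore has a positive entry,
and $0<B_i<\infty$. The prize is chosen so that
$\sum_j d_i(j)t_i(j)=c_N-c_i$, that is, $u_i(t_i)=u_N(t_i)$.

The \emph{single binding action} (SBA) algorithm of \cite{STR} examines the
candidates in an arbitrary order. It returns the first one that implements $N$,
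and fails if there is none.

The following lemma needs no structural assumption on the distributions.

\begin{lemma}[Gain equals distance]\label{lem:identity}
For every $i<N$ and every contract $t$ with $\Budget{t}\le B_i$,
\begin{equation}\label{eq:identity}
u_i(t)-u_N(t)=\sum\nolimits_j |d_i(j)|\cdot|t_i(j)-t(j)| .
\end{equation}
Consequently, if $t_i$ implements $N$, then it is the pointwise largest
min-budget contract, and every min-budget contract agrees with it wherever
$d_i(j)\ne0$.
\end{lemma}

The proof (Appendix~\ref{app:lemma}) is a comparison of signs. Intuitively,
$t_i$ already pays the most it can on outcomes that favor the target, and the
least it can on outcomes that favor $i$. Any change within the budget can only
make $i$ more attractive relative to $N$.

\paragraph{Two actions and hypothesis tests.}
Although we do not need them below, Theorems~1 and~2 of \cite{STR} follow from
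the same computation. For a test $\psi:\{0,\dots,m\}\to[0,1]$, let
$\mathrm{err}(\psi)=\sum_j f_1(j)\psi(j)+\sum_j f_2(j)(1-\psi(j))$.

\begin{corollary}[Two actions]\label{cor:binary}
Let $N=2$. Then $t_1$ is min-budget, and
$B_1=(c_2-c_1)/\lVert f_2-f_1\rVert_{\mathrm{TV}}$. A contract $t$ of budget
$B>0$ is min-budget if and only if the test $t/B$ minimizes $\mathrm{err}$ and
has $\mathrm{err}(t/B)=1-(c_2-c_1)/B$.
\end{corollary}

See Appendix~\ref{app:corollaries} for the proof.

\subsection{Threshold contracts: Adding concavity}

Let $j^*$ be the smallest outcome with $f_N(j)\ge f_{N-1}(j)$, and let
$s_i=\sum_{j\ge j^*}f_i(j)$ be the \emph{survival probability} of action $i$.

\begin{definition}[Concave-MLRP \cite{STR}]
A setting has the monotone likelihood ratio property (MLRP) if, whenever
$c_i<c_k$, the ratio $f_k(j)/f_i(j)\in[0,\infty]$ is defined and nondecreasing
in $j$. It satisfies Concave-MLRP if, in addition, $s_i=g(c_i)$ for all $i$,
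for some concave function $g$ on $[c_1,c_N]$.
\end{definition}

We can now state the main theorem. Parts (a) and (c) contain Theorem~4 of
\cite{STR}. Part (b), and the independence of order in (c), are additions.

\begin{theorem}[Optimality of the threshold contract]\label{thm:main}
Assume Concave-MLRP, and let
\[
t^*(j)=B^*\,\Ind{j\ge j^*},
\qquad\text{where}\qquad
B^*=\frac{c_N-c_{N-1}}{s_N-s_{N-1}} .
\]
\begin{enumerate}
\item[(a)] The threshold contract $t^*$ is min-budget.
\item[(b)] Every min-budget contract agrees with $t^*$ wherever
$f_N(j)\ne f_{N-1}(j)$.
\item[(c)] SBA returns $t^*$, in whatever order it examines the candidates.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:theorem}. Under $t^*$, the agent's utility is
a concave function of his cost, and it takes equal values at the two largest
costs. It cannot be higher at any smaller cost. So $t^*$ implements $N$, and
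Lemma~\ref{lem:identity} applies.

\paragraph{Tied likelihoods.}
If $f_N$ and $f_{N-1}$ differ on every outcome, then $t^*$ is the only optimum.
The exception for ties cannot be removed. For example, take
$f_1=(\frac12,\frac13,\frac16)$, $f_2=(\frac16,\frac13,\frac12)$, $c_1=0$ and
$c_2=1$. Then $t^*=(0,3,3)$, but $(0,x,3)$ is min-budget for every $x\in[0,3]$.

\paragraph{Fixed budgets.}
A principal with a given budget $B$ may be unable to afford action $N$. She then
seeks a \emph{budget-optimal} contract: one that induces the highest expected
accuracy among contracts with $\Budget{t}\le B$. Theorem~\ref{thm:main} covers
this problem when its hypothesis holds for every potential target
(proof in Appendix~\ref{app:corollaries}).

\begin{corollary}[Budget-optimal thresholds]\label{cor:budget}
Suppose that costs are strictly increasing, the $f_i$ are distinct, expected
accuracy is nondecreasing in $i$, and the agent resolves indifference in favor
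of higher actions. If the restriction to actions $\{1,\dots,k\}$ satisfies
Concave-MLRP for each $k\ge2$, then for every $B\ge0$ some threshold contract is
budget-optimal.
\end{corollary}

\section{Discussion}

The proof shows how little of Concave-MLRP is needed. MLRP serves only to ensure
that $\{j:f_N(j)\ge f_{N-1}(j)\}$ is an upper interval, and no other likelihood
ratio plays a role. Concavity serves only to place each point $(c_i,s_i)$ on or
below the line through $(c_{N-1},s_{N-1})$ and $(c_N,s_N)$. Given the first
property, the second is both necessary and sufficient for the conclusions of
Theorem~\ref{thm:main}, since it says exactly that $t^*$ implements $N$. This
agrees with the experiments of \cite{STR}, in which SBA succeeds with binding
action $N-1$ on survival curves that are not concave.

\appendix

\section{Deferred proofs}

\subsection{The identity}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
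Since $c_N-c_i=\sum_j d_i(j)t_i(j)$, we have
\[
u_i(t)-u_N(t)
=c_N-c_i-\sum\nolimits_j d_i(j)\,t(j)
=\sum\nolimits_j d_i(j)\bigl(t_i(j)-t(j)\bigr).
\]
If $d_i(j)\ge0$ then $t_i(j)=B_i\ge t(j)$, and if $d_i(j)<0$ then
$t_i(j)=0\le t(j)$. Every summand is therefore nonnegative, which gives
Eq.~\eqref{eq:identity}.

Now let $t$ be any contract that implements $N$ with $\Budget{t}\le B_i$. The
left side of Eq.~\eqref{eq:identity} is at most zero, so $t=t_i$ wherever
$d_i\ne0$. On the remaining outcomes, $t\le B_i=t_i$. As $d_i$ has a positive
entry, $\Budget{t}=B_i$. Hence, if $t_i$ implements $N$, it is min-budget, and
these conclusions hold for every min-budget contract $t$.
\end{proof}

\subsection{The threshold theorem}\label{app:theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By MLRP, $f_N(j)\ge f_{N-1}(j)$ exactly when $j\ge j^*$. So $t^*$ is the
candidate $t_{N-1}$, and in particular $B^*>0$ and $u_N(t^*)=u_{N-1}(t^*)$.

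Given $i<N$, write $c_{N-1}=\lambda c_i+(1-\lambda)c_N$ with $0<\lambda\le1$.
The utility $u_k(t^*)=B^*g(c_k)-c_k$ is a concave function of $c_k$, so
\begin{equation}\label{eq:chord}
u_N(t^*)=u_{N-1}(t^*)\ \ge\ \lambda\,u_i(t^*)+(1-\lambda)\,u_N(t^*) .
\end{equation}
Thus $u_N(t^*)\ge u_i(t^*)$, and $t^*$ implements $N$.
Lemma~\ref{lem:identity} now gives (a) and (b).

SBA cannot fail, because $t^*$ is one of its candidates. By
Lemma~\ref{lem:identity}, its output and $t^*$ are each the pointwise largest
min-budget contract. They are therefore equal, which is (c).
\end{proof}

\begin{remark}
The weak inequalities in Eq.~\eqref{eq:candidate} and in the definition of $j^*$
follow the formal definitions of \cite{STR}. If both are made strict, the same
proofs apply with ``pointwise smallest'' in place of ``pointwise largest'',
because then $t_i=0\le t$ wherever $d_i=0$.
\end{remark}

\subsection{The corollaries}\label{app:corollaries}

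\begin{proof}[Proof of Corollary~\ref{cor:binary}]
The candidate $t_1$ implements action $2$ because $u_1(t_1)=u_2(t_1)$, so it is
min-budget by Lemma~\ref{lem:identity}. Let $T$ be the denominator in
Eq.~\eqref{eq:candidate}. Since $d_1$ sums to zero,
$T=\frac12\sum_j|d_1(j)|=\lVert f_2-f_1\rVert_{\mathrm{TV}}$.

Put $\psi^*=t_1/B_1$. For any test $\psi$, the same comparison of signs gives
\[
\mathrm{err}(\psi)=1-\sum\nolimits_j d_1(j)\psi(j)
=1-T+\sum\nolimits_j|d_1(j)|\cdot|\psi^*(j)-\psi(j)| .
\]
So the least error is $1-T$, and it is attained exactly when $\psi=\psi^*$
wherever $d_1\ne0$. The stated condition on $t/B$ is therefore equivalent to
the following: $B=B_1$, and $t=t_1$ wherever $d_1\ne0$. Every min-budget
contract satisfies this by Lemma~\ref{lem:identity}. Conversely, a contract
satisfying it implements action $2$ by Eq.~\eqref{eq:identity}, and has the
optimal budget.
\end{proof}

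\begin{proof}[Proof of Corollary~\ref{cor:budget}]
Let $k$ be the highest action induced by a contract of budget at most $B$. It
suffices to induce $k$ by a threshold contract within this budget. If $k=1$, use
the zero contract. Otherwise, the contract that induces $k$ also implements it
in the restriction to $\{1,\dots,k\}$. Theorem~\ref{thm:main}, applied to this
restriction, gives a threshold contract of budget at most $B$ under which no
lower action is better for the agent than $k$. Offered this contract, he chooses
some $k'\ge k$, and $k'=k$ by maximality of $k$.
\end{proof}

\end{document}
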